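\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sig}{sigmoid}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\va}{{\vec a}}
\newcommand{\vb}{{\vec b}}
\newcommand{\vc}{{\vec c}}

\begin{document}

\title{A short coupling proof of convergence for scaled\\ relational logistic regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In domain-size aware relational logistic regression, the probability of an atom depends on the proportions of tuples that satisfy given formulas. Weitk\"amper gave an algorithm for the asymptotic probabilities and the almost sure asymptotic proportions of such a model. We give a short, self-contained proof of its soundness, for any number of sorts growing at arbitrary rates. We generate the structures on all finite domains, and one infinite structure, from the same uniform random variables, and show that the proportion of tuples on which they disagree tends to zero. The only substantial result that we quote is the backward martingale convergence theorem.
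\end{abstract}

\subsubsection*{Keywords}
Relational logistic regression, Scaling by domain size, Coupling, Law of large numbers

\section{Introduction}

A statistical relational model specifies a distribution on every finite domain, and it is natural to ask what happens as the domain grows. Weitk\"amper (2025) studied this question for Domain-size Aware Relational Logistic Regression (DA-RLR), a variant of the model of Kazemi et al.\ (2014) in which counts are replaced by proportions.

His main theorem (Section 5 of that paper) concerns an increasing sequence of domains in which every sort is unbounded, and it makes two assertions. First, the probability of any Boolean combination of propositions converges. Second, along a random ascending sequence of structures with given values for the propositions, the proportion of tuples satisfying any quantifier-free formula converges almost surely. Both limits are computed by an explicit recursive algorithm.

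\subsection{Aims of the Paper}

Our aim is a simpler proof of this theorem. The difficulty is that the events being counted are dependent, and their distribution changes with the domain, so the classical law of large numbers does not apply. The original proof decomposes formulas into complete descriptions, strengthens the claim to one with three error parameters, and adds one variable at a time. At each step it approximates the dependent events from above and below by independent ones, a construction that is only sketched there.

We need none of these steps. We apply a law of large numbers only to one fixed infinite structure, in which the required conditional independence holds exactly. The finite structures are then compared with it by tracking a single quantity, the proportion of disagreements. This comparison takes two inequalities (Proposition~\ref{prop:agree}) and treats all formulas, arities and sorts alike.

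\subsection{Prior Research on Convergence in Directed Models}

Convergence laws for directed relational models were proved by Jaeger (1998) and Koponen (2020). Weitk\"amper (2022) extended the asymptotic analysis of DA-RLRs to functional lifted Bayesian networks, and Koponen and Weitk\"amper (2023, 2024) eliminated general aggregation functions asymptotically. These works treat richer languages than we do, and concern limits of probabilities rather than almost sure limits along a sequence.

Closest to our approach are Adam-Day et al.\ (2024, 2025), who study terms built from averages and Lipschitz functions on random graphs with independent node features. They replace an average by an expectation over a fresh element, as we do. The dense case of the later paper is proved by splitting into extension types and applying Hoeffding's inequality with union bounds, which gives convergence in probability. We explain in Section~\ref{sec:disc} why such bounds do not suffice here.

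Our ingredients are classical. Driving a finite system and its mean-field limit by the same randomness is the coupling method for propagation of chaos (Sznitman, 1991). The infinite structure is an exchangeable array of Aldous--Hoover form (Aldous, 1981), of the kind that Jaeger and Schulte (2020) use to describe projective families. Lemma~\ref{lem:slln} and its proof are the reverse martingale argument for $U$-statistics and exchangeable arrays (Berk, 1966; Eagleson and Weber, 1978), and Lemma~\ref{lem:fibre} is a standard second moment computation. Our contribution is to combine them into a short proof for DA-RLRs.

\section{Domain-size Aware Relational Logistic Regression}

In this section we recall the model and the algorithm of Weitk\"amper (2025).

\subsection{Terminology}

We fix a finite multi-sorted relational signature $\mathcal L$. Its symbols of arity $0$ are called \emph{propositions}. All formulas are quantifier-free, and in $\psi(\vec x)$ the tuple $\vec x$ lists distinct variables that include those of $\psi$.

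Tuples of elements and permutations always respect sorts. A tuple is \emph{injective} if its entries are distinct, and $\vb$ is \emph{fresh over} $\va$ if it is injective and shares no entry with $\va$. A ground atom is \emph{over} $\va$ if all its arguments occur in $\va$. Thus the atoms over the empty tuple $\emptyset$ are the propositions. We write $\avg_{\va\in D}$ for the mean over all tuples of the appropriate sorts from a finite domain $D$, injective or not. For tuples of length $0$ this mean has one term.

\subsection{Definition of the Model}

\begin{definition}
A \emph{DA-RLR} $T$ is a directed acyclic graph on the symbols of $\mathcal L$, in which each symbol $R(\vec x)$ is labelled with finitely many pairs $(w_i,\psi_i(\vec x,\vec y_i))$. Here $w_i\in\mathbb R$, and $\psi_i$ is built from $\top$, $\bot$ and the parents of $R$.

The \emph{index} of a symbol is the length of a longest path ending in it. The index of a formula is the largest index of its symbols, or $-1$ if it uses only $\top$ and $\bot$.

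On a finite domain $D$ with nonempty sorts, the distribution $\PT_{T,D}$ decides the ground atoms in order of index. Given all atoms of lower index, those of the next index are independent, and $R(\vc)$ holds with probability
\[
\sig\Big(\sum_i w_i\avg_{\vb\in D}1_{\psi_i(\vc,\vb)}\Big),
\qquad\text{where }\sig(s)=\frac{e^s}{1+e^s}.
\]
\end{definition}

\begin{example}\label{ex:run}
We borrow a running example from Weitk\"amper (2025). Let $R(x)$ be labelled with $(0,\top)$ and its child $Q(x)$ with $(1,R(y))$. Each $R(a)$ is decided by a fair coin. If $r$ is the resulting proportion of $R$, each $Q(a)$ then holds with probability $\sig(r)$.
\end{example}

\subsection{Constants and the Algorithm}

The algorithm works with the \emph{generic extension} $T_\va$ of $T$ by distinct new constants $\va$. This has a symbol for each way of filling argument places with these constants, and its labels are obtained by substitution. The propositions of $T_\va$ are therefore the atoms $R(\vc)$ over $\va$, labelled with the pairs $(w_i,\psi_i(\vc,\vec y_i))$, and we process $R(\vc)$ at the index of $R$. Extending $T_\va$ by further constants $\vb$ gives $T_{\va\vb}$.

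An \emph{$(\va,k)$-valuation} assigns truth values to the atoms over $\va$ of index at most $k$. The algorithm is the following recursion on $k$, which starts from the empty valuation at $k=-1$.

\begin{enumerate}
\item[(A1)] For an atom $R(\vc)$ over $\va$ of index $k$ and an $(\va,k-1)$-valuation $C$, put
\[
q_\va(R(\vc)\mid C)=\sig\Big(\sum_i w_i\,p_\va\big(\psi_i(\vc,\vec y_i)\mid C\big)\Big).
\]
\item[(A2)] Let $\mu_\va$ be the distribution on $(\va,k)$-valuations that decides the atoms in order of index. Given the values $C$ of lower index, each atom $A$ holds independently with probability $q_\va(A\mid C)$.
\item[(A3)] For $\psi$ of index at most $k$, an $(\va,k)$-valuation $C$, and $\vb$ fresh over $\va$, put
\[
p_\va\big(\psi(\va,\vec y)\mid C\big)=\mu_{\va\vb}\big(\psi(\va,\vb)\mid C\big).
\]
\end{enumerate}
As $0<\sig<1$, every valuation has positive probability, so the conditioning in (A3) is defined. The outputs are the distribution $\mu_\emptyset$ on the propositions and the numbers $p_{\psi,C}=p_\emptyset(\psi\mid C)$.

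\subsection{Ascending Sequences}

From now on, $D_1\subseteq D_2\subseteq\dots$ are finite domains in which every sort is unbounded, and $D_\infty$ is their union. We discard any initial terms with an empty sort. Among the tuples of given sorts from $D_n$, the share of injective ones tends to $1$.

A sequence of structures on the $D_n$ is \emph{ascending} if each is the restriction of the next. The original theorem speaks of a randomly chosen ascending sequence without specifying its law. On the literal reading, its $n$th term is distributed according to $\PT_{T,D_n}$, given the values of the propositions. We prove that statement in Corollary~\ref{cor:literal}.

Such a sequence need not exist, however, because DA-RLRs need not be projective. As Weitk\"amper observes, $Q(a)\wedge R(a)$ has different probabilities on one and on two elements in Example~\ref{ex:run}. We therefore also prove almost sure convergence for two sequences that exist for every model. One is ascending, and its $k$th term has the limiting law, as $n\to\infty$, of the restriction of $\PT_{T,D_n}$ to $D_k$. In the other, the $n$th term has exactly the law $\PT_{T,D_n}$.

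\section{A Common Probability Space}

\subsection{Definition of the Coupling}

Give every ground atom $A$ on $D_\infty$ an independent \emph{seed} $U_A$, uniform on $[0,1]$. Let $\E_\va$ be the operation of integrating out all seeds except those of the atoms over $\va$. It is the conditional expectation given the seeds over $\va$. A permutation $\pi$ of $D_\infty$ acts on the array $U$ of seeds by $(U^\pi)_A=U_{\pi A}$, and this preserves its law.

\begin{definition}
A uniformly bounded family of measurable functions $f(\va)$ of $U$, indexed by all tuples $\va\in D_\infty$ of given sorts, is \emph{local} if $f(\va)$ depends only on the seeds over $\va$, and $f(\pi\va)(U)=f(\va)(U^\pi)$ for every $\pi$. For a local family $f(\va,\vb)$ we put
\[
\overline f(\va)=\E_\va f(\va,\vb),\qquad \vb\text{ fresh over }\va .
\]
\end{definition}
Any two choices of $\vb$ differ by a permutation fixing $\va$, so $\overline f$ is well defined. It is again local.

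\begin{definition}
For $n\in\mathbb N\cup\{\infty\}$ we define a structure $\X_n$ on $D_n$ by recursion on the index, writing $\psi^n(\va)\in\{0,1\}$ for the truth value of $\psi(\va)$ in $\X_n$. An atom $A=R(\vc)$ holds in $\X_n$ if and only if $U_A\le t^n_A$, where the \emph{thresholds} are
\begin{align}
t^n_A&=\sig\Big(\sum_i w_i\avg_{\vb\in D_n}\psi_i^n(\vc,\vb)\Big)&&(n<\infty),\label{eq:tn}\\
t^\infty_A&=\sig\Big(\sum_i w_i\,\E_\va\,\psi_i^\infty(\vc,\vb_i)\Big).&&\label{eq:tinf}
\end{align}
In \eqref{eq:tinf}, $\va$ is any tuple containing the entries of $\vc$, and each $\vb_i$ is fresh over $\va$.
\end{definition}

By induction on the index, $t^\infty_{R(\vc)}$ is well defined and local, and so is every $\psi^\infty$. Indeed, if $\psi_i^\infty$ is local, the only seeds over $\va$ on which $\psi_i^\infty(\vc,\vb_i)$ depends are over $\vc$. The expectation in \eqref{eq:tinf} is thus $\overline{\psi_i^\infty}(\vc)$, whatever $\va$ and $\vb_i$ are.

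The thresholds of $A$ depend only on seeds of lower index than $A$, so $U_A$ is independent of them. For the same reason, $\X_n$ has law $\PT_{T,D_n}$ for every finite $n$.

\begin{example}
In Example~\ref{ex:run}, all the structures agree on $R$. If $r_n$ is the proportion of $R$ in $D_n$, then $\X_n$ and $\X_\infty$ disagree on $Q(a)$ only if its seed falls between $\sig(r_n)$ and $\sig(1/2)$. This interval shrinks to a point, so disagreements become rare. The general proof follows the same pattern.
\end{example}

\subsection{The Law of Large Numbers for Local Families}

We use the backward martingale convergence theorem (Williams, 1991, Theorem 14.4): if $Z$ is integrable and $\mathcal G_1\supseteq\mathcal G_2\supseteq\dots$ are $\sigma$-algebras, then $\E[Z\mid\mathcal G_n]$ converges almost surely and in $L^1$.

\begin{lemma}\label{lem:slln}
If $h$ is local, then $\avg_{\va\in D_n}h(\va)$ converges almost surely. The limit has expectation $\E h(\vc)$, where $\vc$ is any injective tuple.
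\end{lemma}
\begin{proof}
Let $\mathcal G_n$ consist of the events invariant under all permutations of $D_n$. These $\sigma$-algebras decrease, and conditioning on $\mathcal G_n$ amounts to averaging over those permutations. Once $\vc\in D_n$, therefore, $\E[h(\vc)\mid\mathcal G_n]$ is the mean of $h$ over the injective tuples from $D_n$. This mean converges almost surely and in $L^1$, and the other tuples have vanishing share.
\end{proof}

\begin{lemma}\label{lem:fibre}
If $f$ is local, then almost surely
\[
e_n(f):=\avg_{\va\in D_n}\Big|\avg_{\vb\in D_n}f(\va,\vb)-\overline f(\va)\Big|\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Put $g(\va,\vb)=f(\va,\vb)-\overline f(\va)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:square}
0\le e_n(f)^2\le\avg_{\va,\vb,\vb'\in D_n}g(\va,\vb)\,g(\va,\vb').
\end{equation}
The products form a local family. If $\va\vb\vb'$ is injective, the two factors share only the seeds over $\va$, and $\E_\va$ sends each factor to $0$. Their product thus has expectation $0$. By Lemma~\ref{lem:slln}, the right-hand side converges almost surely to a limit of expectation $0$. Being nonnegative, that limit is almost surely $0$.
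\end{proof}

\section{Asymptotic Probabilities}

We first show that the finite structures approach $\X_\infty$.

\begin{proposition}\label{prop:agree}
For every formula $\psi(\vec x)$, almost surely
\[
d_n(\psi):=\avg_{\va\in D_n}\big|\psi^n(\va)-\psi^\infty(\va)\big|\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
We use induction on the index, index $-1$ being trivial. Two structures can disagree on a formula only if they disagree on one of its atoms. So we may assume that $\psi(\vec x)$ is an atom $R(\vec z)$, where $\vec z$ lists variables from $\vec x$, possibly with repetitions. Let $(w_i,\psi_i)_i$ be the label of $R$, and put $\theta_i(\vec x,\vec y_i)=\psi_i(\vec z,\vec y_i)$, with $\vec y_i$ renamed apart from $\vec x$. Write $A$ for the ground atom $\psi(\va)$.

The sigmoid is $1$-Lipschitz, so \eqref{eq:tn}, \eqref{eq:tinf} and the triangle inequality give
\begin{equation}\label{eq:lip}
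\avg_{\va\in D_n}|t^n_A-t^\infty_A|\le\sum_i|w_i|\,\big(d_n(\theta_i)+e_n(\theta_i^\infty)\big).
\end{equation}
This tends to $0$ almost surely, by the induction hypothesis and Lemma~\ref{lem:fibre}.

The structures disagree on $A$ only if $U_A$ lies between the two thresholds. Hence, for every $\varepsilon>0$,
\[
\big|\psi^n(\va)-\psi^\infty(\va)\big|\le 1_{\{|U_A-t^\infty_A|\le\varepsilon\}}+\frac{|t^n_A-t^\infty_A|}{\varepsilon}.
\]
The indicators form a local family. Each has expectation at most $2\varepsilon$, because $U_A$ is uniform and independent of $t_A^\infty$. Averaging over $\va$ and applying Lemma~\ref{lem:slln}, we obtain $\E[\limsup_n d_n(\psi)]\le2\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

Next we check that the algorithm describes $\X_\infty$ exactly. We use elements of $D_\infty$ as its constants, and write $C_\va^k$ for the $(\va,k)$-valuation that holds in $\X_\infty$.

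\begin{proposition}\label{prop:alg}
For every injective $\va$ and every $k\ge-1$, the valuation $C^k_\va$ has law $\mu_\va$. If $\psi$ has index at most $k$ and $\vb$ is fresh over $\va$, then
\[
\E_\va\,\psi^\infty(\va,\vb)=p_\va\big(\psi(\va,\vec y)\mid C_\va^k\big).
\]
\end{proposition}
\begin{proof}
We use induction on $k$, for all $\va$ at once. The case $k=-1$ is trivial. By the induction hypothesis, \eqref{eq:tinf} and (A1), every atom $A$ over $\va$ of index $j\le k$ has threshold $t_A^\infty=q_\va(A\mid C_\va^{j-1})$. So these atoms are generated as in (A2), and $C_\va^k$ has law $\mu_\va$.

The same holds for $\va\vb$. In particular, $C^k_{\va\vb}$ can be computed, index by index, from $C_\va^k$ and the seeds that are not over $\va$. Since $\E_\va$ integrates those seeds out, $\E_\va\,\psi^\infty(\va,\vb)$ is a function of $C_\va^k$. By the tower rule it equals $\E[\psi^\infty(\va,\vb)\mid C_\va^k]$, which is the value in (A3).
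\end{proof}

Below, $\|\psi\|_\X$ denotes the proportion of tuples satisfying $\psi$ in a finite structure $\X$.

\begin{theorem}\label{thm:main}
Let $T$ be a DA-RLR and let $D_1\subseteq D_2\subseteq\dots$ be finite domains in which every sort is unbounded. Let $\psi$ be a formula, and let $C$ assign values to all propositions, or to all those up to some index $k\ge\operatorname{index}(\psi)$.
\begin{enumerate}
\item[(i)] For every injective $\va$ and every Boolean combination $\chi$ of atoms over $\va$,
\[
\lim_{n\to\infty}\PT_{T,D_n}(\chi)=\Prob(\X_\infty\models\chi)=\mu_\va(\chi).
\]
In particular, the distribution of the propositions converges to $\mu_\emptyset$.
\item[(ii)] Given that the ascending sequence $(\X_\infty|_{D_n})_n$ satisfies $C$, its proportions $\|\psi\|_{\X_\infty|_{D_n}}$ converge to $p_{\psi,C}$ almost surely.
\item[(iii)] Almost surely on the same event, the structures $\X_n$, which have law $\PT_{T,D_n}$, satisfy $C$ for all large $n$, and $\|\psi\|_{\X_n}\to p_{\psi,C}$.
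\end{enumerate}
\end{theorem}
\begin{proof}
(i) Write $\chi=\theta(\va)$. The constructions of $\X_n$ and $\X_\infty$ commute with permutations of $D_n$, so $\Prob(\theta^n(\va)\ne\theta^\infty(\va))$ is the same for all injective $\va\in D_n$. The share of these tuples tends to $1$, and $\E d_n(\theta)\to0$ by Proposition~\ref{prop:agree} and bounded convergence. So this probability tends to $0$. That proves the first equality, and the second is Proposition~\ref{prop:alg}.

(ii) Apply Lemma~\ref{lem:fibre} to $\psi^\infty$ with $\va$ empty. By Proposition~\ref{prop:alg}, the limit $\overline{\psi^\infty}(\emptyset)$ equals $p_{\psi,C}$ whenever $\X_\infty\models C$.

(iii) The proportions in (ii) and (iii) differ by at most $d_n(\psi)$, which tends to $0$ almost surely. For a proposition $P$ we have $d_n(P)\in\{0,1\}$, so $d_n(P)$ is eventually $0$.
\end{proof}

The literal reading of the original statement follows.

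\begin{corollary}\label{cor:literal}
Let $(\Y_n)_n$ be any random ascending sequence in which $\Y_n$ has law $\PT_{T,D_n}(\,\cdot\mid C)$. Then $\|\psi\|_{\Y_n}\to p_{\psi,C}$ almost surely.
\end{corollary}
\begin{proof}
For $n\ge j$, the structure $\Y_j$ is the restriction of $\Y_n$. Letting $n\to\infty$ and using (i) and $\mu_\emptyset(C)>0$, we see that $\Y_j$ has the law of $\X_\infty|_{D_j}$ given $\X_\infty\models C$. Each term of an ascending sequence determines the earlier ones, so the two whole sequences have the same law. Now (ii) applies.
\end{proof}

This also covers an ascending sequence whose terms have the unconditioned laws $\PT_{T,D_n}$. All its terms agree on the propositions, so conditioning it on $C$ gives a sequence as in the corollary.

\section{Discussion}\label{sec:disc}

\subsection{Arbitrary Growth Rates}

Two examples explain why we use averages and martingales rather than tail bounds. Each has a single relation, decided by fair coins.

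First, take $R(x,y)$ on two sorts, of sizes $4^m$ for $x$ and $m$ for $y$. With probability at least $1-\exp(-2^m)$, some $a$ satisfies $R(a,b)$ for every $b$. So the outer average in Lemma~\ref{lem:fibre} cannot be replaced by a maximum.

Second, take $R(x)$ with $|D_n|=\lfloor\log_2n\rfloor$ for $n\ge2$, and sample the structures independently. The $n$th has proportion $1$ with probability at least $1/n$. By the second Borel--Cantelli lemma, this almost surely happens infinitely often. In the generality of the theorem, almost sure convergence therefore depends on how the domains are coupled, and cannot follow from estimates on each domain separately.

\subsection{Rate of Convergence}

Taking expectations in the same inequalities gives an error bound. It also proves part (i) of the theorem without martingales.

\begin{proposition}
Let $m_n$ be the size of the smallest sort of $D_n$. For fixed $T$ and $\chi$ as in Theorem~\ref{thm:main},
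\[
|\PT_{T,D_n}(\chi)-\mu_\va(\chi)|=O(m_n^{-1/2}).
\]
\end{proposition}
\begin{proof}
Only non-injective tuples contribute to the expectation of the right-hand side of \eqref{eq:square}. Their share is $O(1/m_n)$, so $\E e_n(f)=O(m_n^{-1/2})$. Since $U_A$ is independent of the pair of thresholds, the structures disagree on $A$ with probability $\E|t_A^n-t_A^\infty|$. Induction on the index using \eqref{eq:lip} now gives $\E d_n(\psi)=O(m_n^{-1/2})$ for every $\psi$. We conclude as in the proof of (i).
\end{proof}

\section{Conclusion}

The algorithm for asymptotic probabilities performs exact inference in one infinite random structure, obtained by replacing each proportion with a conditional expectation over fresh elements. When the finite structures are generated from the same seeds, they differ from it on a vanishing proportion of tuples. The convergence of probabilities and the almost sure convergence of proportions both follow from this comparison and from the law of large numbers in that one structure.

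\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Adam-Day, S., Benedikt, M., Ceylan, \.I.\,\.I., Finkelshtein, B. (2024). Almost surely asymptotically constant graph neural networks. \emph{NeurIPS 2024}. arXiv:2403.03880.
\item Adam-Day, S., Benedikt, M., Larrauri, A. (2025). Convergence laws for extensions of first-order logic with averaging. \emph{LICS 2025}. arXiv:2504.14270.
\item Aldous, D.\,J. (1981). Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis} 11, 581--598.
\item Berk, R.\,H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37, 51--58.
\item Eagleson, G.\,K., Weber, N.\,C. (1978). Limit theorems for weakly exchangeable arrays. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 84, 123--130.
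\item Jaeger, M. (1998). Convergence results for relational Bayesian networks. \emph{LICS 1998}, 44--55.
\item Jaeger, M., Schulte, O. (2020). A complete characterization of projectivity for statistical relational models. \emph{IJCAI 2020}.
\item Kazemi, S.\,M., Buchman, D., Kersting, K., Natarajan, S., Poole, D. (2014). Relational logistic regression. \emph{KR 2014}.
\item Koponen, V. (2020). Conditional probability logic, lifted Bayesian networks and almost sure quantifier elimination. arXiv:2004.01649.
\item Koponen, V., Weitk\"amper, F. (2023). Asymptotic elimination of partially continuous aggregation functions in directed graphical models. \emph{Information and Computation} 293, 105061.
\item Koponen, V., Weitk\"amper, F. (2024). On the relative asymptotic expressivity of inference frameworks. \emph{Logical Methods in Computer Science} 20(4), 13:1--13:52.
\item Sznitman, A.-S. (1991). Topics in propagation of chaos. \emph{Lecture Notes in Mathematics} 1464, 165--251. Springer.
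\item Weitk\"amper, F. (2022). Probabilities of the third type: Statistical relational learning and reasoning with relative frequencies. arXiv:2202.10367.
\item Weitk\"amper, F. (2025). Scaling the weight parameters in Markov logic networks and relational logistic regression models. \emph{Machine Learning} 114, 85. We follow the preprint, arXiv:2103.15140.
\item Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.
\end{list}

\end{document}
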